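# Convex Unions of Cones and the Topology of Preferences in Economics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The market cones of an economy, which are open convex cones of positive prices, determine a space of smooth preferences: those whose gradients lie in the union of the cones. We ask when this space, with the sup norm, carries a social choice function that is continuous, anonymous and respects unanimity. The theory for CW complexes points to contractibility of the union. We prove that, when the cones have a common point, such a function exists if and only if the union is *convex*. More generally, if marginal rates of substitution range over a bounded regular open set, one exists if and only if every component of that set is convex. Limited arbitrage, the nonempty intersection of the cones, makes the space of preferences weakly contractible, but with three or more goods it does not guarantee a social choice function. It does guarantee one for the preferences whose gradient directions stay away from the boundary of the union. If the union is not convex, that function cannot be uniformly continuous.

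1. Introduction
2. Definitions
3. Market cones and spaces of preferences
4. Deformations of preferences
5. Nonconvex unions
6. Limited arbitrage and social choice

References

## 1. Introduction

The topological problem of social choice is to aggregate $k$ preferences from a space $P$ by a continuous symmetric map $P^k\to P$ which returns the common preference when all individuals agree (Chichilnisky [4]). For a connected finite complex $P$, it can be solved exactly when $P$ is contractible (Eckmann [11], Chichilnisky and Heal [8], Weinberger [17]).

Chichilnisky [6] tied this problem to markets; see also [7]. Each trader $i$ of an economy $E$ has a *market cone* $D_i$, and the economy has *limited arbitrage* when these cones intersect. A set $\theta$ of traders determines a space $P(E_\theta)$ of smooth preferences with gradients in $\bigcup_{i\in\theta}D_i$, and smooth preferences are given the sup norm. Theorem 11 of [6] identifies limited arbitrage with the existence of social choice functions on all the spaces $P(E_\theta)$. In that theorem unanimity is relaxed to a condition on homotopy groups, and the topology of $P(E_\theta)$ is read off from that of the union of the cones.

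A preference, however, is an integrable vector field, and the average of two such fields need not be integrable. One can average utilities instead, but a small change in the direction of a gradient can produce a large change in its length. So we ask about the space $P(E_\theta)$ itself: *for which unions of cones does it carry a social choice function that respects unanimity?*

When the cones intersect, the answer is that the union must be convex, and that this suffices (Theorem 6). The same holds, component by component, for any bounded regular open set of marginal rates of substitution (Theorem 4). There is an economy with two traders and three goods which has limited arbitrage and no such social choice function, for any $k\ge2$ (Example 2).

Homotopy groups do not detect the obstruction. We prove that limited arbitrage makes $P(E_\theta)$ weakly contractible (Theorem 5). Hence the relaxed condition of [6] can indeed be met, even by a constant map. The obstruction to unanimity is local: a reentrant corner of the union produces arbitrarily small loops of preferences which cannot be contracted inside a fixed ball.

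Contractions or aggregation rules are known for other infinite-dimensional spaces of preferences, such as spaces of strictly convex ones (Chichilnisky [5], Attar, Mariotti and Salanié [2]). Horvath [13] and Weinberger [17] extend the abstract theory beyond finite complexes, and acyclic spaces without a continuous mean go back to Bacon [3]. To our knowledge, the convexity criterion has not appeared before. Our proofs borrow the degree argument of [11, 4], the corrugations of convex integration (Gromov [12]), Dugundji's method of extension [10], and the cycles of revealed preference (Houthakker [14]). Prescribing a gradient outside a thin set recalls a theorem of Alberti [1].

The paper is organized as follows. Sections 2 and 3 give the definitions and the economic setting. Section 4 proves that any compact family of preferences can be deformed to a single preference while each gradient direction stays near a segment; the existence results follow. Section 5 constructs the small loops and proves the convexity criterion. Section 6 applies both to market cones.

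## 2. Definitions

Fix $m\ge2$. We write points of $R^m$ as $p=(p',z)$ and vectors as $g=(g',g_z)$, and call the last direction *vertical*. The hyperplane $\Pi=\{g_z=1\}$ is identified with $R^{m-1}$ by $g\mapsto g'$. The *slope* of a vector $g$ with $g_z>0$ is $[g]=g/g_z\in\Pi$.

**Definition 1.** A *utility* is a $C^1$ function $u:R^m\to R$ with $\partial_zu>0$. A *preference* is a bounded $C^2$ map $\rho:R^m\to\Pi$ of the form $[Du]$ (cf. Debreu [9]). The space $\mathcal P$ of preferences has the metric $\|\rho-\sigma\|=\sup_p|\rho(p)-\sigma(p)|$.

Thus $\rho'$ lists the marginal rates of substitution against the last coordinate. For a nonempty bounded set $U\subset\Pi$, let $P(U)$ be the space of preferences with values in $U$. If $U$ is open, let $P_c(U)$ consist of those whose values lie in a compact subset of $U$. The set $U$ is *regular open* if it is the interior of its closure.

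**Definition 2.** A *social choice function* on a space $P$, for $k$ individuals, is a continuous map $\Phi:P^k\to P$ which is invariant under permutations of its arguments and satisfies $\Phi(\rho,\dots,\rho)=\rho$.

**Definition 3.** A nonempty space is *weakly contractible* if every map of a sphere into it extends over the ball. A metric space $P$ is an *absolute retract* (AR) if every map into $P$ from a closed subset of a metric space extends to the whole space. It is an ANR if every such map extends to a neighborhood.

An open subset of an AR is an ANR, and a weakly contractible ANR is an AR (Hu [15]). An AR carries social choice functions for all $k$: extend the identity from the diagonal of the symmetric product $P^k/S_k$.

We use three elementary facts.

**(F1)** The slope of a positive combination of vectors is a convex combination of their slopes. If $\xi\in\Pi$ and $|e|\le1/2$, then $[\xi+e]$ is defined and lies within $4|\xi||e|$ of $\xi$.

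**(F2)** Each preference $\rho$ has a utility $h_\rho$ such that $h_\rho(p)$ is jointly continuous in $(\rho,p)$. To see this, solve
$$\dot\zeta(t)=-\langle\rho'(tp',\zeta(t)),p'\rangle,\qquad \zeta(1)=z,$$
and put $h_\rho(p)=\zeta(0)$. The right side is bounded and locally Lipschitz, so the solution exists and depends continuously on $(\rho,p)$. Any utility $u$ of $\rho$ is constant along $(tp',\zeta(t))$. Hence $u(p)=u(0,h_\rho(p))$, which shows that $h_\rho$ is also a utility of $\rho$.

**(F3)** An affine automorphism of $\Pi$ extends to a linear map $A$ of $R^m$. The substitution $u\mapsto u\circ A^T$ sends $\rho$ to $A\rho\circ A^T$. It is a bi-Lipschitz homeomorphism of $P(U)$ onto $P(AU)$, and of $P_c(U)$ onto $P_c(AU)$.

## 3. Market cones and spaces of preferences

### 3.1. Market cones

An economy $E$ has $n\ge2$ goods and $H\ge2$ traders. In [6], the market cone $D_i$ consists of the prices that give positive value to every direction along which trader $i$'s utility, starting from the endowment, approaches its supremum. We use only the properties assumed there: *each $D_i$ is a nonempty open convex cone in the positive orthant of $R^n$.* Limited arbitrage is the condition
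$$\bigcap_{i=1}^HD_i\ne\emptyset.$$
Its relation to competitive equilibrium is treated in [6, 7], and the version in [7] is disputed in [16]. Our results do not depend on that relation.

### 3.2. Spaces of preferences

Throughout, $\theta$ is a nonempty subset of $\{1,\dots,H\}$, and $D^\theta=\bigcup_{i\in\theta}D_i$. The space $P(E_\theta)$ of [6] consists of the $C^2$ unit vector fields on $R^{nH}$ which are positive multiples of a gradient and take values in $(D^\theta)^H$.

Put $m=nH$, and take orthonormal coordinates whose vertical axis points along $(1,\dots,1)$. On the unit vectors of the positive orthant, $g\mapsto[g]$ is a bi-Lipschitz diffeomorphism onto a bounded set. We may therefore identify
$$P(E_\theta)=P(U(\theta)),\qquad U(\theta)=\Pi\cap(D^\theta)^H,$$
and we set $P_c(E_\theta)=P_c(U(\theta))$. The set $U(\theta)$ is convex if and only if $D^\theta$ is convex.

### 3.3. The role of limited arbitrage

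Part (b) below is the necessity argument of [6], which we include for completeness.

**Proposition 1.** *(a) If $\bigcap_{i\in\theta}D_i\neq\emptyset$, then $U(\theta)$ is star-shaped and regular open.*

*(b) If limited arbitrage fails, there is a $\theta$ for which neither $P(E_\theta)$ nor $P_c(E_\theta)$ is weakly contractible. Each of these two spaces is either disconnected or has no social choice function for any $k\ge2$.*

*Proof.* (a) Let $a$ be a common point. Then $(D^\theta)^H$ is star-shaped about $(a,\dots,a)$. If $q$ is interior to the closure of $D^\theta$, then $q-ta\in\overline{D_i}$ for some $t>0$ and some $i\in\theta$. Hence $q\in\overline{D_i}+ta\subset D_i$. So $D^\theta$ and its power are regular open. Both properties pass from the cone to its section by $\Pi$.

(b) Choose $\theta$ minimal with empty intersection. By the nerve theorem, $D^\theta$ is homotopy equivalent to $S^j$, where $j=|\theta|-2$. Thus $U(\theta)\simeq(S^j)^H$. Evaluation at the origin retracts both spaces onto the constant preferences, which form a copy of $U(\theta)$.

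If $j=0$, the spaces are disconnected. If $j\ge1$, a social choice function would induce one, $\Phi$, on $U(\theta)$. Every $a\in\pi_j(U(\theta))=Z^H$ would then satisfy $a=\Phi_*(a,\dots,a)=k\Phi_*(a,0,\dots,0)$, which is impossible. ∎

## 4. Deformations of preferences

We first show that two preferences may have nothing between them. Theorem 1 shows that one can nevertheless be moved to the other, and Theorem 2 draws the topological consequences.

**Example 1.** Let $m=3$, and let $a_j\in R^2$ be the unit vector at angle $j\pi/3$. Let $\phi:R\to[0,1]$ be smooth, supported in $(-1,1)$, and equal to $1$ on $[-\frac12,\frac12]$. Put
$$\rho'=\sum_{j\text{ even}}\phi(z-j)a_j,\qquad\gamma'=\sum_{j\text{ odd}}\phi(z-j)a_j.$$
Both are preferences. On the slab belonging to $j$, a utility is obtained by applying to $z$ the flow of $\phi(z-j)\partial_z$ for time $\langle a_j,p'\rangle$. Also $\|\rho-\gamma\|=1$.

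*No preference $\sigma$ is at distance less than $1$ from both.* Otherwise there is a $t>0$ such that $\langle\sigma',a_j\rangle\ge t$ whenever $|z-j|\le\frac12$. In that slab $h_\sigma$ increases in the direction $(2a_j/t,-1)$. Descending in this way through six consecutive slabs, we reach a point directly below the starting point with higher utility. This is impossible.

So the straight homotopy between $\rho$ and $\gamma$ cannot be approximated by preferences. We shall instead turn the slopes in two rounds, first on a system of thin walls and then in the cells between them.

**Theorem 1.** *Let $K\subset\mathcal P$ be compact, let $\gamma\in\mathcal P$, and let $\varepsilon:R^m\to(0,\infty)$ be continuous. There is a continuous map $F:K\times[0,1]\to\mathcal P$ with $F(\rho,0)=\rho$ and $F(\rho,1)=\gamma$, such that $F(\rho,t)(p)$ is always within $\varepsilon(p)$ of the segment from $\rho(p)$ to $\gamma(p)$.*

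*Proof.* We may assume $\gamma\in K$. We write $O(\varepsilon)$ for a quantity bounded at each $p$ by $C\varepsilon(p)$, where $C$ depends only on $\max_K\|\rho\|$. Since $\varepsilon$ may be decreased, it suffices to obtain the distance $O(\varepsilon)$. We may also assume that $\varepsilon$ is smooth, is at most $1/4$, and tends to zero at infinity. Note that $K$ is equicontinuous on compact sets.

*Step 1: Smoothing.* Let $\varphi\ge0$ be a mollifier supported in the unit ball, and let $r$ be a smooth positive function. For $0\le t\le1$ put
$$u_{\rho,t}(p)=\int h_\rho(p+tr(p)q)\,\varphi(q)\,dq.$$
Its gradient is a positively weighted integral of the vectors
$$\rho(\tilde p)+t\langle\rho(\tilde p),q\rangle Dr(p),\qquad\tilde p=p+tr(p)q. \tag{1}$$
By taking for $r$ a locally finite sum of bump functions with small coefficients, we can make $r$ and $|Dr|$ smaller than any given positive continuous function. Choose $r$ so that the vectors (1) are within $\varepsilon(p)$ of $\rho(p)$ for all $\rho\in K$. Then $u_{\rho,t}$ is a utility, and $[Du_{\rho,t}]=\rho+O(\varepsilon)$.

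For $t>0$, all derivatives can be placed on the mollifier. Thus $u_{\rho,t}$ is smooth, and by (F2) its derivatives are jointly continuous in $(\rho,t,p)$. As $t\to0$, the vectors (1) tend to $\rho(p)$, uniformly in $\rho$ and $q$ and locally uniformly in $p$. Hence $[Du_{\rho,t}](p)$ is jointly continuous for $0\le t\le1$. Write $u_\rho=u_{\rho,1}$ and $v=u_\gamma$.

*Step 2: A cover by lenses.* Given a point $q$, a radius $0<r_q\le1$ and a number $c$ with $v(q)<c<v(q)+r_q^2$, put
$$f(p)=v(p)-v(q)+r_q^2-|p-q|^2.$$
Let $B$ be the open ball of radius $2r_q$ about $q$. The *lens* $L=\{p\in B:f(p)>0,\ v(p)<c\}$ is an open neighborhood of $q$. If $r_q$ is small, then on $B$
$$\partial_zf>0,\qquad[Df]=\gamma+O(\varepsilon),\qquad|\rho-\rho(q)|\le\varepsilon\quad(\rho\in K). \tag{2}$$

Cover each closed unit lattice cube by finitely many such lenses with centers in the cube. We obtain data $q_j,r_j,c_j,f_j,B_j,L_j$, for $j\ge1$, such that the $L_j$ cover $R^m$ and the $B_j$ are locally finite. Increase the $c_j$ slightly so that they are distinct. Let $B_j'$ be the closed ball of radius $\sqrt3\,r_j$ about $q_j$. By the definition of $f_j$,
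$$v(p)<c_j\ \text{ and }\ f_j(p)\ge-r_j^2\quad\Longrightarrow\quad p\in B_j'. \tag{3}$$

*Step 3: Thin walls.* By Step 1 and the compactness of $K$, there is a positive continuous function $\varepsilon_1\le\varepsilon$ with
$$\varepsilon_1|D\log\partial_zu_\rho|\le\varepsilon\qquad(\rho\in K).$$
Let $b:R\to[0,1]$ be smooth, compactly supported, and equal to $1$ on $[-1,1]$. Let $\chi_j:R^m\to[0,1]$ be smooth, compactly supported in $B_j$, and equal to $1$ on $B_j'$. For numbers $0<\eta_j\le r_j^2$, to be chosen successively, define
$$\beta_0=0,\qquad\beta_j=\beta_{j-1}+(1-\beta_{j-1})\chi_j\,b(f_j/\eta_j).$$
The sequence is locally eventually constant. Its limit $\beta$ is smooth, takes values in $[0,1]$, and satisfies
$$\beta=1\quad\text{on }B_j'\cap\{|f_j|\le\eta_j\}. \tag{4}$$

For $s,t\in[0,1]$ put
$$\mu_t(p,s)=\frac{t(1-\varepsilon(p))s}{1-t(1-\varepsilon(p))s},$$
which is nondecreasing in $s$. Define
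$$G_{j,t}(p,\tau)=\mu_t\bigl(p,\beta_{j-1}+(1-\beta_{j-1})\chi_jb(\tau)\bigr)-\mu_t(p,\beta_{j-1}).$$
This function is smooth, nonnegative, compactly supported in $B_j\times R$, and independent of $\eta_j$. Put
$$T_{j,t}(p)=\frac{\eta_j}{\partial_zf_j(p)}\int_0^{f_j(p)/\eta_j}G_{j,t}(p,\tau)\,d\tau$$
on $B_j$, and extend it by zero. As $\eta_j\to0$, both $T_{j,t}$ and
$$DT_{j,t}-\bigl(\mu_t(p,\beta_j)-\mu_t(p,\beta_{j-1})\bigr)[Df_j]$$
tend to zero uniformly in $(t,p)$. Choose $\eta_j$ so that both are bounded by $2^{-j}\varepsilon_1$.

Let $T_t=\sum_jT_{j,t}$ and $\alpha_t=t(1-\varepsilon)\beta$. Then $T_0=0$ and $|T_t|\le\varepsilon_1$. The coefficients of the vectors $[Df_j]$ are nonnegative, and their sum telescopes to $\alpha_t/(1-\alpha_t)$. Therefore (2) and (F1) give
$$[\xi+DT_t+e]=(1-\alpha_t)\xi+\alpha_t\gamma+O(\varepsilon) \tag{5}$$
whenever $|e|\le\varepsilon$ and $\xi\in\Pi$ is bounded in terms of $\max_K\|\rho\|$. In particular, the vector on the left has positive last coordinate.

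*Step 4: Turning the slopes on the walls.* The gradient of $u_\rho+(\partial_zu_\rho)T_t$ is a positive multiple of
$$[Du_\rho]+DT_t+T_tD\log\partial_zu_\rho.$$
By (5), these functions form a path of smooth utilities, starting at $u_\rho$, with slopes
$$(1-\alpha_t)\rho+\alpha_t\gamma+O(\varepsilon). \tag{6}$$

*Step 5: Turning the slopes in the cells.* Put $\xi=(1-t)\rho+t\gamma$, and define on $B_j$
$$w_j(p)=c_j+\kappa_j\bigl(\langle\xi(q_j),p-q_j\rangle+T_1(p)\bigr).$$
Each ball meets only finitely many others. We can therefore choose constants $\kappa_j>0$, independent of $(\rho,t)$, such that $w_i<w_j$ on $B_i\cap B_j$ whenever $c_i<c_j$. By (2) and (5), each $w_j$ has slope
$$(1-\alpha_1)\xi+\alpha_1\gamma+O(\varepsilon). \tag{7}$$

Let $J$ be a smooth nondecreasing function which equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put $a_j=J(f_j/\eta_j)$ on $B_j\cap\{v<c_j\}$, and $a_j=0$ elsewhere. Then $a_j=1$ on $L_j$. By (3), $a_j$ vanishes outside $B_j'$, so it is smooth on $\{v<c_j\}$. Define
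$$w=\sum_ja_jw_j\prod_{i:\,c_i>c_j}(1-a_i).$$
We claim that $w$ is a smooth utility with slope (7).

Fix $p$, and choose $j_0$ with $p\in L_{j_0}$. Near $p$, the terms with $c_j<c_{j_0}$ vanish. List the indices with $p\in B_j'$ and $c_j>c_{j_0}$ as $j_1,\dots,j_N$, in increasing order of $c_j$. Their functions $a_j$ are smooth near $p$, because $v(p)<c_{j_0}$. Near $p$ we have $w=W_N$, where
$$W_0=w_{j_0},\qquad W_l=a_{j_l}w_{j_l}+(1-a_{j_l})W_{l-1}.$$
Thus $w$ is smooth. Moreover,
$$DW_l=a_{j_l}Dw_{j_l}+(1-a_{j_l})DW_{l-1}+(w_{j_l}-W_{l-1})Da_{j_l},$$
and $w_{j_l}>W_{l-1}$. Hence $Dw$ is a convex combination of the $Dw_j$ plus a nonnegative combination of the $Da_j$.

Where $Da_j\ne0$, it is a positive multiple of $Df_j$, whose slope is $\gamma+O(\varepsilon)$. At such a point $\alpha_1=1-\varepsilon$ by (4), so this slope also has the form (7). The claim follows from (F1).

*Step 6: Continuity.* The principal term of (6) at $t=1$ equals that of (7) at $t=0$. Join the two corresponding utilities by linear interpolation; by (F1), the slope stays within $O(\varepsilon)$ of this common term. At $t=1$, the principal term of (7) is $\gamma$. Interpolate linearly from that utility to $v$, and then reverse Step 1 for $\gamma$.

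Concatenation gives preferences $F(\rho,t)$ such that $F(\rho,t)(p)$ is jointly continuous and
$$F(\rho,t)=\rho+\ell_t\,(\gamma-\rho)+O(\varepsilon).$$
Here $\ell_t:R^m\to[0,1]$ depends continuously on $t$ in the sup norm. The principal term is therefore continuous in the sup norm. So is the error, since it is jointly continuous and tends to zero at infinity uniformly in $(\rho,t)$. ∎

**Theorem 2.** *Let $U\subset\Pi$ be nonempty, bounded and open.*

*(a) If $U$ is convex, then $P(U)$ is an AR.*

*(b) If $U$ is star-shaped, then $P(U)$ is weakly contractible and $P_c(U)$ is an AR.*

*Proof.* Suppose that all the segments in Theorem 1 lie in $U$. Their least distance from $\Pi\setminus U$, as $\rho$ ranges over $K$, is a positive continuous function of $p$. Taking $\varepsilon$ smaller than this function keeps the homotopy in $P(U)$. We use this in both parts.

(a) Let $Z$ be a nonempty closed subset of a metric space $(Y,d)$, and let $g:Z\to P(U)$ be continuous. Choose a locally finite open cover $\{V\}$ of $Y\setminus Z$ such that each $V$ lies in a ball with center $y_V$ and radius $r_V/2$, where $r_V=d(y_V,Z)>0$. Choose $z_V\in Z$ with $d(y_V,z_V)\le2r_V$. Then
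$$r_V\le2d(y,Z),\qquad d(y,z_V)\le5d(y,Z)\qquad(y\in V). \tag{8}$$

For each simplex $\tau$ of the nerve of the cover, let $C_\tau$ be the set of $\sigma\in P(U)$ satisfying
$$\sup_p\operatorname{dist}\bigl(\sigma(p),\operatorname{conv}\{g(z_V)(p):V\in\tau\}\bigr)<\max_{V\in\tau}r_V.$$
These sets are nonempty and increase with $\tau$. On a compact set $K\subset C_\tau$ the inequality holds with a uniform margin, and distance from a convex set is a convex function. Theorem 1, with $\gamma\in K$ and small $\varepsilon$, therefore contracts $K$ inside $C_\tau$. So $C_\tau$ is weakly contractible.

By induction over skeleta, map the nerve into $P(U)$ so that each simplex $\tau$ goes into $C_\tau$. Compose with the map from $Y\setminus Z$ to the nerve given by a partition of unity. By (8), the composite tends to $g(z_0)$ as $y\to z_0\in Z$. It therefore extends $g$ continuously.

(b) Let $\gamma$ be the constant preference at a point about which $U$ is star-shaped. Theorem 1 contracts every compact $K\subset P(U)$ to $\gamma$ inside $P(U)$.

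If $K\subset P_c(U)$, all the segments lie in one compact subset of $U$, and a small constant $\varepsilon$ keeps the homotopy in $P_c(U)$. So both spaces are weakly contractible. Finally, $P_c(U)$ is open in $P(U')$ for an open ball $U'\supset U$. By (a) it is an ANR, and hence an AR. ∎

## 5. Nonconvex unions

This section shows that convexity in Theorem 2(a) cannot be replaced by star-shapedness. Lemma 1 locates a corner of a nonconvex set. Proposition 2 builds a small loop of preferences with slopes around that corner. Theorem 3 places infinitely many such loops at a single preference.

The loop works as follows. Suppose the horizontal slope $0$ is forbidden. We set up two narrow horizontal gates. An indifference surface that passes through the whole of a gate cannot be level, so it must tilt to the left or to the right. A revealed preference cycle forces every nearby preference to have such a surface in at least one of the gates. These alternatives form the join $S^0*S^0$, which is a circle, and an arbitrarily small change of slopes suffices to go around it.

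In $\Pi=R\times R\times R^{m-3}$, put
$$\Delta=\{(a,b,0):0\le a\le1,\ |b|\le7\}\setminus\{0\}.$$

**Lemma 1.** *If an open set $U\subset\Pi$ has a nonconvex component, then $m\ge3$, and after an affine change of coordinates $0\notin U$ and $\Delta\subset U$.*

*Proof.* Take two points of that component whose segment leaves $U$. Join them by a polygonal path in $U$ with the fewest edges. Its first two edges span a nondegenerate triangle whose third side leaves $U$. Prolong these two edges slightly beyond their free ends.

In suitable affine coordinates on its plane, the enlarged triangle is $T=\{|t|\le s\le1\}$. The sides $|t|=s$ lie in $U$, and $T\setminus U$ contains a point with $s=s_0<1$. Fix $0<\kappa<1-s_0$, and let $q$ minimize $s-\kappa t^2$ on the compact set $T\setminus U$. Since $s(q)\le s_0+\kappa<1$, the point $q$ is interior to $T$.

Put $e_1=(-1,0)$ and $e_2=(2\kappa t(q),1)$. Passing from $q$ to $q+ae_1+be_2$ changes $s-\kappa t^2$ by $-a-\kappa b^2$. So this point lies in $U$ for all small $(a,b)\ne0$ with $a\ge0$. Translate $q$ to the origin, and take small multiples of $e_1,e_2$ as the first two basis vectors. ∎

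We now write points as $(x,y,x^*,z)$, with $x^*\in R^{m-3}$. Loops are parametrized by $\Sigma=\{s\in R^2:|s_1|+|s_2|=1\}$, with base point $\bar s=(1,0)$.

**Proposition 2.** *For each $0<\tau<1/16$ there is a compact set $\Theta\subset\Delta$ with the following property. Let $V\subset\Pi$ be bounded and open, with $\Theta\subset V$ and $0\notin\overline V$. Then there exist:*

*(a) a closed ball $B$ and a loop $\lambda:\Sigma\to P(V)$ of diameter at most $\tau$, given by smooth utilities equal to $x+z$ outside $B$;*

*(b) a continuous map $\psi:N\to R^2\setminus\{0\}$, where*
$$N=\{\sigma\in P(\overline V):\max_B|\sigma-\lambda(\bar s)|<1/16\},$$
*which has winding number one on every loop in $P(\overline V)$ that agrees with $\lambda$ on $B$.*

*Proof. Step 1: The utilities.* Let $J$ be the step function used in Theorem 1. Fix two more smooth functions:

- an odd function $S$ with $S(t)=t$ for $|t|\le1$, $0\le S'\le1$, and $S'(t)=0$ for $|t|\ge2$;
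- a function $f:R\to[0,5]$ with $f=5$ on $[-1,1]$, $f=0$ outside $(-2,2)$, and $|f'|\le6$.

Then $|S|\le2$ and $|S(t)-tS'(t)|\le2$. Put
$$\mu=20/\tau,\qquad\delta=\mu^{-2},\qquad z_1=\delta,\qquad z_2=-\delta.$$
For a number $0<w<1/4$, to be chosen below, and for $s\in\Sigma$, define
$$\omega(y)=\delta S\bigl(\sqrt{y^2+w^2}\bigr),\qquad M=\mu\,\omega(y)\sum_{i=1}^2S\Bigl(\frac{z-z_i}{\omega(y)}\Bigr),$$
$$W_s=\sum_{i=1}^2|s_i|\,J\Bigl(\frac{z-z_i+\operatorname{sgn}(s_i)\,\delta y/4}{\delta w/2}\Bigr),\qquad u_s=x+z+M+f(y)W_s.$$

Here $\omega(0)=\delta w$, $|\omega'|\le\delta$ and $\omega\ge\delta\min(1,\sqrt{y^2+w^2})$. The function $M$ is bounded, and
$$|\partial_yM|\le4/\mu,\qquad0\le\partial_zM\le2\mu.$$
We have $\partial_zM\ge\mu$ on the layer $\Lambda=\bigcup_i\{|z-z_i|\le\omega(y)\}$. We have $\partial_zM=0$ where $|z-z_i|\ge2\omega(y)$ for both $i$.

For $|y|\le2$, the $i$th summand of $W_s$ rises from $0$ to $|s_i|$ within the strip $|z-z_i|\le\delta(|y|/4+w/2)$. This half-width is less than both $\omega(y)$ and $\delta$. So both strips lie in $\Lambda$, the first in $\{z>0\}$ and the second in $\{z<0\}$. Consequently
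$$Du_s=(1,\ e\pm\nu\delta/4,\ 0,\ 1+\mu_0+\nu),\qquad|e|\le7,\quad0\le\mu_0\le2\mu,\quad\nu\ge0. \tag{9}$$
Here $e=\partial_yM+f'W_s$, $\mu_0=\partial_zM$ and $\nu=f\,\partial_zW_s$. Where $\nu\neq0$, the sign is that of $s_1$ if $z>0$ and that of $s_2$ if $z<0$.

Let $\Theta$ be the closure of the set of slopes of all vectors of the form (9). Taking the closure adds only the points $(0,\pm\delta/4,0)$. Hence $\Theta$ is a compact subset of $\Delta$, and it does not depend on $w$.

Given $V$, put $d_0=\operatorname{dist}(0,\overline V)>0$, and choose $w$ so that
$$4\delta w<d_0/20. \tag{10}$$

*Step 2: The loop.* Let $\chi:R^m\to[0,1]$ be smooth, equal to $1$ for $|p|\le1$ and to $0$ for $|p|\ge2$. For $L\ge10$ put
$$\hat u_s=x+z+\chi(p/2L)M+\chi(p/L)fW_s,\qquad\lambda(s)=[D\hat u_s].$$
Let $B$ be the closed ball of radius $4L$ about the origin. Since $M$ and $fW_s$ are bounded, $D\hat u_s$ differs by $O(1/L)$ from a vector of the form (9). For large $L$, therefore, $\lambda$ is a continuous loop in $P(V)$.

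The slopes depend on $s$ only where $|p|\le2L$, and there $\chi(p/2L)=1$. At such points of $\Lambda$, every slope lies within $9/\mu+O(1/L)$ of $0$.

Off $\Lambda$ we have $\nu=0$, and $f'W_s$ is independent of $s$. Indeed, $f'(y)\neq0$ implies $\omega(y)\ge\delta$, so a point off $\Lambda$ is then above both strips or below both. Off $\Lambda$ the slopes thus vary with $s$ by $O(1/L)$.

The diameter of $\lambda$ is at most $18/\mu+O(1/L)$, which is less than $\tau$ for large $L$. This proves (a). The paths along which we use (9) below lie in $|p|\le10$, where $\hat u_s=u_s$.

*Step 3: The two gates.* Put $x_1=0$ and $x_2=1$. The upper and lower edges of gate $i$ are the discs
$$G_i^\pm=\{(x,0,x^*,z_i\pm2\delta w):|(x-x_i,x^*)|\le1/10\}.$$
For $\sigma\in N$ define
$$h_i^-=\max_{G_i^-}h_\sigma,\qquad h_i^+=\min_{G_i^+}h_\sigma.$$
These numbers depend continuously on $\sigma$, by (F2). We claim that
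$$h_1^-<h_2^+,\qquad h_2^-<h_1^+. \tag{11}$$

The utility $h_\sigma$ increases along upward vertical paths. By the definition of $N$, it also increases along any path $c$ in $B$ satisfying
$$|\dot c|\le8,\qquad\langle\lambda(\bar s),\dot c\rangle\ge1/2. \tag{12}$$

Join any point of $G_1^-$ to any point of $G_2^+$ by a segment, traversed in unit time. Along it $\lambda(\bar s)=(1,\partial_yM,0,1)$, while $\dot x\ge4/5$, $\dot y=0$ and $|\dot z|\le2\delta$. So (12) holds, and the first inequality follows.

Join any point of $G_2^-$ to any point of $G_1^+$ in three pieces.

1. Let $y$ increase from $0$ to $2$ at unit rate, with $z=z_2-2\omega(y)$, while $(x,x^*)$ moves affinely to $(3,0)$. Here $\lambda(\bar s)=(1,\partial_yM,0,1)$ and $0.95\le\dot x\le1.05$.
2. Move vertically up to height $z_1+2\omega(2)$.
3. Let $y$ decrease from $2$ to $0$ at unit rate, with $z=z_1+2\omega(y)$, while $(x+f(y),x^*)$ moves affinely from $(3,0)$ to its required final value. Here $\lambda(\bar s)=(1,\partial_yM+f',0,1)$, and $x+f(y)$ increases at a rate between $0.95$ and $1.05$.

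On the first and third pieces the speed is less than $8$, and the inner product in (12) is at least $0.95-4/\mu-2\delta>1/2$. This proves (11).

Adding the two inequalities shows that *$h_i^-<h_i^+$ for at least one $i$.*

*Step 4: The tilt at a gate.* Suppose $h_i^-<h_i^+$. The vertical segment joining the centers of $G_i^-$ and $G_i^+$ contains a unique point at which $h_\sigma=(h_i^-+h_i^+)/2$. From that point, follow the vector field
$$X_\sigma=\bigl(\sigma'/|\sigma'|,\ -|\sigma'|\bigr)$$
for time $1/20$, and call the endpoint $p_i(\sigma)$. Since $|\sigma'|\ge d_0$, this field is bounded and locally Lipschitz, and it varies continuously with $\sigma$ in the sup norm. Hence $p_i$ is continuous on the open set where $h_i^-<h_i^+$.

We have $\langle\sigma,X_\sigma\rangle=0$, so
$$h_\sigma(p_i)>h_i^-. \tag{13}$$
The horizontal displacement is at most $1/20$, and the descent is at least $d_0/20$. By (10), $p_i$ is lower than $G_i^-$. If $y(p_i)=0$, then $p_i$ lies directly below a point of $G_i^-$, contradicting (13). Thus $y(p_i)\ne0$. Define
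$$\psi_i(\sigma)=\begin{cases}(h_i^+-h_i^-)\operatorname{sgn}y(p_i)&\text{if }h_i^-<h_i^+,\\0&\text{otherwise.}\end{cases}$$
The map $\psi=(\psi_1,\psi_2)$ is continuous on $N$. By Step 3, it never vanishes.

*Step 5: The winding number.* Suppose $\sigma$ agrees with $\lambda(s)$ on $B$, and $s_i\ge0$. We claim that $\psi_i(\sigma)\ge0$.

Otherwise $-1/20\le y(p_i)<0$. Move vertically up from $p_i$ to the height of $G_i^-$, and then in the direction $(1,1,0,0)$ until $y=0$. This ends in $G_i^-$. At that height only the $i$th summand of $W_s$ can contribute to $\nu$. So by (9), the derivative of $u_s$ along the second segment is at least $1-4/\mu>0$. Hence $h_\sigma(p_i)\le h_i^-$, contradicting (13).

Using the direction $(1,-1,0,0)$ instead, we see that $s_i\le0$ implies $\psi_i(\sigma)\le0$. Thus $s$ and $\psi(\sigma)$ lie in a common closed quadrant, and the straight homotopy between them avoids the origin. This proves (b). ∎

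**Theorem 3.** *Let $U\subset\Pi$ be a bounded regular open set with a nonconvex component, and let $k\ge2$.*

*(a) There is no continuous symmetric map $\Phi:P(U)^k\to P(\overline U)$ with $\Phi(\rho,\dots,\rho)=\rho$.*

*(b) There is an $r>0$, depending only on $U$, with the following property. For every social choice function on $P_c(U)$, there are profiles of arbitrarily small diameter whose social preference is at distance at least $r$ from every individual preference.*

*Proof.* By Lemma 1 and (F3), assume that $0\notin U$ and $\Delta\subset U$. Since $U$ is regular open, there are points $c\notin\overline U$ arbitrarily near $0$. Consider the affine map of $\Pi$ given by
$$A_c(a,b,a^*)=(a,b,a^*)+(1-a)c.$$
It sends $0$ to $c$, fixes the slope of $x+z$, and tends to the identity as $c\to0$.

For each integer $j>64$, take the set $\Theta$ of Proposition 2 for $\tau=1/j$. Choose $c$ so that $A_c\Theta\subset U$ and both $A_c$ and its inverse are $2$-Lipschitz. Apply the proposition to $V=A_c^{-1}U$, and transport the result by (F3). We obtain a loop in $P_c(U)$, of diameter at most $2/j$, with utilities
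$$x+z+v_{j,s}.$$
The functions $v_{j,s}$ are supported in a compact set $B_j$, which corresponds to $B$. Translate in the $y$ direction so that the $B_j$ are disjoint and locally finite.

(a) Let $\rho_*\in P(U)$ have the utility $x+z+\sum_jv_{j,\bar s}$. Varying only the $j$th summand gives a loop $\lambda_j$ in $P(U)$ within $2/j$ of $\rho_*$. Let $N_*$ be the open ball of radius $1/32$ about $\rho_*$ in $P(\overline U)$. For every $j$, Proposition 2 gives a map $\psi_j:N_*\to R^2\setminus\{0\}$ with winding number one on $\lambda_j$.

Suppose $\Phi$ exists. By continuity at $(\rho_*,\dots,\rho_*)$, it maps $\lambda_j(\Sigma)^k$ into $N_*$ for large $j$. Then
$$\psi_j\circ\Phi\circ(\lambda_j\times\dots\times\lambda_j):\Sigma^k\to R^2\setminus\{0\}$$
is symmetric, so it has the same winding number $d$ on each coordinate circle. Its winding number on the diagonal is therefore $kd$. Unanimity gives $kd=1$, a contradiction.

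(b) Use the $j$th loop alone, which lies in $P_c(U)$. The same argument shows that some profile on it has its social preference at distance at least $1/32$ from the base point. That social preference is at least $1/32-2/j$ from every member of the profile. The initial affine change alters distances by factors depending only on $U$. ∎

**Theorem 4.** *For a nonempty bounded regular open set $U\subset\Pi$, the following are equivalent:*

*(a) $P(U)$ has a social choice function for some $k\ge2$.*

*(b) $P(U)$ has a social choice function for every $k\ge2$.*

*(c) Every component of $U$ is convex.*

*Proof.* Clearly (b) implies (a), and (a) implies (c) by Theorem 3. Assume (c). Every preference in $P(U)$ takes its values in a single component $U_j$. Evaluation at the origin shows that the sets $P(U_j)$ are open in $P(U)$. Each carries a social choice function, by Theorem 2. Use that function on $P(U_j)^k$, and assign one fixed preference to all remaining profiles. ∎

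## 6. Limited arbitrage and social choice

We return to an economy $E$ with market cones as in §3. The first theorem says what limited arbitrage provides.

**Theorem 5.** *The following are equivalent:*

*(a) $E$ has limited arbitrage.*

*(b) Every $P(E_\theta)$ is weakly contractible.*

*(c) Every $P_c(E_\theta)$ is an AR.*

*(d) Every $P_c(E_\theta)$ is connected and has a social choice function for some $k\ge2$.*

*If these conditions hold and $D^\theta$ is not convex, then no social choice function on $P_c(E_\theta)$ with $k\ge2$ is uniformly continuous.*

*Proof.* By Proposition 1(a) and Theorem 2(b), condition (a) implies (b) and (c). Condition (c) implies (d). Each of (b) and (d) implies (a), by Proposition 1(b). The last assertion follows from Theorem 3(b), by comparing a profile $(\rho_1,\dots,\rho_k)$ with $(\rho_1,\dots,\rho_1)$. ∎

The second theorem answers the question of §1.

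**Theorem 6.** *Let $k\ge2$. If $\bigcap_{i\in\theta}D_i\neq\emptyset$, then $P(E_\theta)$ has a social choice function for $k$ individuals if and only if $\bigcup_{i\in\theta}D_i$ is convex. Moreover, for any economy $E$ the following are equivalent:*

*(a) Every $P(E_\theta)$ is connected and has a social choice function for $k$ individuals.*

*(b) Every $P(E_\theta)$ is an AR.*

*(c) Every union $D^\theta$ is convex.*

*(d) Every union $D_i\cup D_j$ of two market cones is convex.*

*These conditions imply limited arbitrage, and for $n=2$ they are equivalent to it.*

*Proof.* The first assertion follows from Proposition 1(a) and Theorem 4.

Conditions (c) and (d) are equivalent, because any two points of $D^\theta$ lie in the union of two of its cones. Theorem 2(a) shows that (c) implies (b), and (b) implies (a). By Proposition 1(b), condition (a) implies limited arbitrage, and the first assertion then gives (c).

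If $n=2$ and limited arbitrage holds, each $D^\theta$ is a connected open cone in the positive quadrant. It is therefore convex. ∎

**Example 2.** With three goods, limited arbitrage no longer suffices. Consider the rectangles
$$Q_1=[1,2]\times[1,3]\times\{1\},\qquad Q_2=[1,3]\times[1,2]\times\{1\}.$$
Let trader $i$'s utility be a mollification of $x\mapsto\min_{a\in Q_i}\langle a,x\rangle$. It is smooth, concave and strictly increasing. It tends to $+\infty$ exactly along the directions that have positive inner product with all of $Q_i$. The prices that value all these directions positively form the cone over $Q_i$; let $D_i$ be its interior.

Both cones contain $(\frac32,\frac32,1)$, so limited arbitrage holds and $P(E_{\{1,2\}})$ is weakly contractible. Their union is a cone over an L-shaped region. Hence this space has no social choice function for any $k\ge2$. By Theorem 3(a), the conclusion is the same if the boundary rays are kept in the cones. Adding factors $[1,2]$ to the rectangles and repeating a trader gives examples for all $n\ge3$ and $H\ge2$.

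These results concern the sup norm, the topology used in [6]. We have not determined what happens in Theorem 4 for open sets that are not regular, such as a disc with a radius removed. By Proposition 1(a), such sets do not arise under limited arbitrage.
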